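# Synthesis of Covert Attackers Against Unknown Nonblocking Supervisors: The Boundary of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who does not know the supervisor of a discrete-event system usually still knows that it lets the plant complete its tasks. We study covert sensor-actuator attackers that must succeed against every safe *nonblocking* supervisor consistent with a finite set of observations and, more generally, against any set of supervisors definable in monadic second-order logic. If no unobservable event is actuator-attackable, or if no sensor event is compromised, synthesis is decidable for every such set, for both the damage-reachable and the damage-nonblocking goal. In the first case a finite-state supremal attacker is computable whenever some attacker succeeds. For damage-reachability against nonblocking supervisors this boundary is exact. One attackable unobservable event and one compromised sensor event make the problem undecidable, even if the supervisor is known to be maximally permissive. When all controllable events are observable, damage-reachable synthesis against nonblocking supervisors is 2EXPTIME-complete. Against deadlock-free supervisors it is Ackermann-complete, provided that the non-attackable controllable events are observable and uncompromised.

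*Index terms:* Discrete-event system, covert attack, unknown supervisor, nonblockingness, supremality, decidability

## I. Introduction

Covert attacks on supervised discrete-event systems have mostly been studied for an insider, who knows both the plant and the supervisor [3]–[5]. Lin, Tai, Zhu and Su [2] considered an outsider, who knows the plant and a finite set $O$ of observed runs. Such an attacker must be covert and damaging against every safe supervisor consistent with $O$. Tai, Lin, Zhu and Su [1] proved this problem decidable for the damage-reachable goal when all controllable events are observable, and computed the supremal attacker. They asked what happens without that assumption, and for the damage-nonblocking goal. Later work verifies a given supervisor against such outsiders [6] and enforces opacity when the supervisor is not public [7].

The method of [1] rests on the least permissive consistent supervisor, which disables every controllable event once the plant leaves the recorded runs. An attack counts as successful only if it damages this supervisor too. A designer would rarely deploy it, because supervisors are required to be nonblocking, and the adversary knows this. A system can therefore admit no attack in the sense of [1] and yet be attackable with no observations at all (Example IV.1).

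This paper asks what an outsider can do when it knows the requirements that the supervisor was designed to meet. There is then no least supervisor, since a nonblocking supervisor can choose, forever, which route to a marker state it keeps open. Our contributions are the following.

- We allow any set of supervisors definable in monadic second-order logic (MSO). This covers the setting of [1], nonblockingness, deadlock-freeness and maximal permissiveness. Synthesis is decidable for both damage goals if all attackable events are observable (Theorem IV.1), or if no sensor event is compromised (Theorem IV.2). In the first case we compute the supremal attacker.
- For damage-reachability against nonblocking supervisors, we show that these conditions cannot both be dropped. The problem is undecidable over five events, with one attackable unobservable event, one compromised event and no observations (Theorem V.1). The same holds against maximally permissive supervisors.
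- We determine the complexity of damage-reachable synthesis in two cases. Against nonblocking supervisors, with all controllable events observable, it is 2EXPTIME-complete (Theorem IV.3). Against deadlock-free supervisors, with all non-attackable controllable events observable and uncompromised, it is Ackermann-complete (Theorem V.2).

The problem has the form "there is an attacker such that, for all supervisors, there is a damaging run", and the attacker is the better informed party. The decidable hierarchical fragment of strategy logic [8] requires the opposite order of information, so it does not apply.

We use several known ideas. Supervisors are treated as labelled trees, as in [9]. The closest precedent for our undecidability result is that of van der Meyden and Wilke [10] on knowledge-based synthesis with one omniscient and one blind agent. We credit to it the idea of storing a counter in histories that only one agent can tell apart. The counter program in Appendix E follows the budget technique of [11], [12], and Appendix F adapts backward saturation [13].

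Section II fixes notation and Section III describes the models. Section IV gives the synthesis procedures. Section V treats attacks on both sensors and unobservable actuators, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

The finite alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. The natural projection is $P_o:\Sigma^*\to\Sigma_o^*$. The set of control commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. We write $u\le v$ if $u$ is a prefix of $v$.

A *tree* is a map $S$ from the words over a finite alphabet to a finite set of labels. Its subtree at $w$ is $S_w(v)=S(wv)$. A tree is *finite-state* if it has finitely many distinct subtrees. A set of trees is *regular* if it is MSO-definable. We use three published results.

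*Fact 1* (Rabin; see [14]). The regular sets are, effectively, those accepted by nondeterministic parity tree automata. Their emptiness is decidable, and a finite-state member of a nonempty regular set can be computed.

*Fact 2* [15]. Emptiness of an alternating Büchi automaton with $n$ states on $d$-ary trees is decidable in time $2^{\mathrm{poly}(n,d)}$ times a polynomial in the size of the automaton.

*Fact 3* [16], [17]. Let $v_0,v_1,\dots\in\mathbb N^D$ be such that $v_i\not\le v_j$ whenever $i<j$, and the entries of $v_j$ are at most $n^{j+1}$. Then the length of the sequence is at most the Ackermann function of a primitive recursive function of $n+D$.

ACKERMANN is the class of problems solvable within time bounds of this last form. Completeness for it refers to primitive recursive reductions [17].

## III. Component Models Under Sensor-Actuator Attack

### A. Plant and supervisor

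The plant is a deterministic finite automaton $G=(Q,\Sigma,\xi,q_0,Q_m)$ with a set $Q_d$ of deadlocked damage states. The marker states $Q_m$ represent the designer's tasks.

A supervisor is a tree $S:\Sigma_o^*\to\Gamma$. The language $L(S/G)$ consists of the strings of $G$ in which every prefix $s\sigma$ satisfies $\sigma\in S(P_o(s))$. Let $Obs(S)=P_o(L(S/G))$. The *estimate* $Y_S(w)$ is the set of states reached by strings of $L(S/G)$ with projection $w$. The supervisor is

- *safe* if no string of $L(S/G)$ reaches $Q_d$;
- *deadlock-free* if every string of $L(S/G)$ has a proper extension in $L(S/G)$;
- *nonblocking* if every string of $L(S/G)$ extends in $L(S/G)$ to one that reaches $Q_m$;
- *maximally permissive* if it is safe and nonblocking, and no safe nonblocking $S'$ has $L(S/G)\subsetneq L(S'/G)$.

### B. Knowledge about the unknown supervisor

The adversary has a finite prefix-closed set $O\subseteq\Sigma_o^*$, given by a deterministic automaton $M_o$. A supervisor is *consistent* if $O\subseteq Obs(S)$.

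A *prior* is a nonempty set $\mathcal K$ of supervisors, namely those that the adversary considers possible. The prior of [1] is the set $\mathcal K_{safe}$ of safe consistent supervisors. We write $\mathcal K_{df}$, $\mathcal K_{nb}$ and $\mathcal K_{max}$ for its deadlock-free, nonblocking and maximally permissive members.

All four sets are effectively regular. Closed-loop strings are paths in the product of the tree with $Q$, and reachability in such a product is MSO-definable. Maximal permissiveness needs one further quantifier over supervisors.

### C. Closed-loop system under attack

The attacker can enable or disable the *attackable* events $\Sigma_{c,a}\subseteq\Sigma_c$. It can delete the *compromised* events $\Sigma_{s,a}\subseteq\Sigma_o$ or replace them by one another. The events in $\Sigma_c-\Sigma_{c,a}$ are *protected*. Sending $\rho\in\Sigma_{s,a}$ to the supervisor is written $\rho^\#$, and $stop$ ends a round of attack.

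Fix a supervisor $S$. A *configuration* $(q,w,m)$ consists of the plant state, the *report* $w\in\Sigma_o^*$ received by the supervisor, and a mode $m\in\{on,off,edit,sent\}$. In mode $on$ the command $S(w)$ is in force. In mode $off$ no command is in force, because the last observation was deleted.

If $w\notin Obs(S)$, the configuration is *detected* and has no moves. It is *exposed* if moreover $q\notin Q_d$. An undetected configuration has the following moves.

1. Suppose that $m=on$ and $\sigma\in S(w)\cup\Sigma_{c,a}$, or that $m=off$ and $\sigma\in\Sigma_{uc}$. If $q'=\xi(q,\sigma)$ is defined, then $\sigma$ leads to $(q',w,m)$ if $\sigma\in\Sigma_{uo}$, to $(q',w,edit)$ if $\sigma\in\Sigma_{s,a}$, and to $(q',w\sigma,sent)$ otherwise.
2. If $m=edit$, then $\rho^\#$ leads to $(q,w\rho,sent)$, and $stop$ leads to $(q,w,off)$. The latter move is a deletion.
3. If $m=sent$, then $stop$ leads to $(q,w,on)$.

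A *run under $S$* is a finite sequence of moves from $(q_0,\varepsilon,on)$.

### D. Sensor-actuator attacker

The attacker observes $\Delta=\Sigma_o\cup\Sigma_{s,a}^\#\cup\{stop\}$ and controls $\Delta_c=\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\}$. The *history* $y$ of a run is its projection to $\Delta^*$. The report is $rep(y)$, where the morphism $rep$ fixes $\Sigma_o-\Sigma_{s,a}$, maps $\rho^\#$ to $\rho$, and erases all other letters.

An attacker is a tree $A:\Delta^*\to2^{\Delta_c}$. It *allows* a run if every move in $\Delta_c$ belongs to $A(y)$, where $y$ is the history before that move.

*Remark III.1.* This is the architecture of [1], with one difference. The product automaton of [1] has no transition for a compromised non-attackable event that the supervisor does not expect, whereas here the supervisor's expectations never prevent a plant event. Our lower bounds do not depend on this. Their only compromised event is attackable in Appendix C, and can be declared attackable in Section V.

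## IV. Synthesis of Covert Attackers Against Unknown Supervisors

*Definition IV.1 (Covertness).* $A$ is covert against $S$ if it allows no run under $S$ that ends in an exposed configuration.

*Definition IV.2 (Damage goals).* $A$ is damage-reachable against $S$, or *damages* $S$, if it allows a run under $S$ that reaches $Q_d$. It is damage-nonblocking against $S$ if every allowed run under $S$ extends to an allowed run that reaches $Q_d$.

*Definition IV.3 (Success and supremality).* Fix a prior $\mathcal K$ and a goal. $A$ is successful if it is covert and meets the goal against every $S\in\mathcal K$. A successful $A$ is supremal if, under every $S\in\mathcal K$, it allows each run that some successful attacker allows.

**Problem 1.** Given $G$, $\Sigma_{c,a}$, $\Sigma_{s,a}$, a regular prior and a goal, decide whether a successful attacker exists, and if so construct one.

*Remark IV.1.* Our theorems are unchanged if attackers and supervisors must be finite-state, as in [1]. Every positive answer below comes with a finite-state attacker. Also, the members of $\mathcal K$ against which a finite-state attacker fails form a regular set, so by Fact 1 this set is empty or has a finite-state member.

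### A. Main idea

A run tests the supervisor only along one branch of its tree. A tree automaton for $\mathcal K$ therefore gives a finite description of what the supervisor may still do after a given history. If $\Sigma_{c,a}\subseteq\Sigma_o$, the attacker's decisions determine which histories occur, but not what it knows after a history. We can then prune states of knowledge. An emptiness test over all remaining supervisors replaces the test against the least supervisor.

### B. Solution methodology

**Step 1: Construction of the knowledge automaton**

The *situation* of an undetected configuration $(q,w,m)$ under $S$ is $(q,m,Y_S(w),S_w)$. That of a detected configuration is $(q,detected)$. A situation determines the available moves and the situations they lead to.

Let $T$ be a parity tree automaton for $\mathcal K$, possibly with several initial states. By splitting and removing states, we may assume that each state $\theta$ reads a single label $\gamma(\theta)$ and accepts a nonempty set $L_\theta$ of trees. A tuple $(q,m,Y,\theta)$ *represents* the situations $(q,m,Y,S')$ with $S'\in L_\theta$. The pair $(q,detected)$ represents itself.

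*Proposition IV.1.* For any attack constraints, one can construct a nondeterministic finite automaton $H$ on these tuples and pairs with the following property. For every sequence $s$ of moves, the states that $H$ reaches on $s$ represent exactly the situations in which $s$ ends as a run under members of $\mathcal K$.

*Proof:* See Appendix A. ∎

The *knowledge* $K(y)$ is the set of situations at the ends of all runs with history $y$ under members of $\mathcal K$. A *knowledge automaton* is a complete deterministic finite automaton $N$ over $\Delta$ such that $K(y)$ depends only on the state $k$ reached by $y$. We write $K(k)$ for this set and $k\cdot a$ for the successor of $k$. Hiding $\Sigma_{uo}$ in $H$ and determinizing gives such an automaton.

**Step 2: Synthesis of the attacker**

Assume $\Sigma_{c,a}\subseteq\Sigma_o$, so that $\Delta_c\subseteq\Delta$. For a set $B$ of states of $N$, let $A_B$ be the attacker that tracks $N$ and, in state $k$, enables those $a\in\Delta_c$ with $k\cdot a\notin B$.

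**Procedure 1:**

1. Let $B$ be the set of states $k$ such that $K(k)$ contains an exposed situation.
2. As long as possible, add to $B$ a state $k$ such that
   - (a) $k\cdot a\in B$ for some $a\in\Delta-\Delta_c$; or
   - (b) the goal is damage-nonblocking, and from some situation in $K(k)$ the attacker $A_B$, started in $k$, allows no sequence of moves that reaches $Q_d$.
3. Answer "no" if the initial state is in $B$, or if $A_B$ fails to damage some $S\in\mathcal K$. Otherwise return $A_B$.

*Theorem IV.1.* Let $\Sigma_{c,a}\subseteq\Sigma_o$. For every regular prior and either goal, Procedure 1 decides Problem 1. If a successful attacker exists, the procedure returns a finite-state supremal one.

*Proof:* See Appendix B. ∎

*Theorem IV.2.* Let $\Sigma_{s,a}=\emptyset$. For every regular prior and either goal, Problem 1 is decidable, and a finite-state solution is computable if a solution exists.

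*Proof:* Every history is a prefix of some word $\sigma_1\,stop\,\sigma_2\,stop\cdots$, so it is determined by its report and its mode. An attacker is thus a labelling of $\Sigma_o^*$ by pairs of subsets of $\Delta_c$, on the same tree as the supervisor. Allowed runs are paths in the product of this tree with a finite set. Hence "for all $S\in\mathcal K$, $A$ is covert and meets the goal against $S$" is an MSO formula in $A$. Apply Fact 1. ∎

### C. Computational complexity

*Theorem IV.3.* Let $\Sigma_c\subseteq\Sigma_o$, and let the prior be $\mathcal K_{nb}$, specified by $G$ and $M_o$. Problem 1 is in 2EXPTIME for both goals, and exponentially many states suffice for the supremal attacker. For damage-reachability the problem is 2EXPTIME-complete, even if $O=\{\varepsilon\}$.

*Proof:* See Appendix C. ∎

**Example IV.1.** Consider a reduced version of the water tank of [1], [3]. From the marked initial state, the uncontrollable compromised readings $L$ and $H$ lead to the states *low* and *high*. At *low*, $close$ returns to the initial state and $open$ causes damage. At *high* the roles of the two events are exchanged. Both valve events are protected, all events are observable, and $O=\{\varepsilon\}$.

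No attacker succeeds against $\mathcal K_{safe}$, since the supervisor that never moves the valve cannot be damaged. Every member of $\mathcal K_{nb}$, however, must enable $close$ and disable $open$ after $L$. The attacker that reports every reading as $L$ is therefore covert and damaging against all of $\mathcal K_{nb}$.

## V. Attacks on Both Sensors and Unobservable Actuators

In this section the goal is damage-reachability.

### A. Main idea

By deleting an event at different times, the attacker creates many histories with the same report. It can act differently in each of them, while the supervisor must issue one command for all. We treat these histories as the units of a counter.

An unobservable attackable event lets each history threaten one of the supervisor's routes to a marker state. It can do so only once, since the attacker does not see whether the event occurred, and a second occurrence would expose it. Threatening every route then amounts to running a counter program forever.

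### B. Construction of the plant

**Step 1: Gate systems**

A *gate system* has a finite set $C$ of counters and a finite graph of locations, with initial location $\ell_0$. There are three kinds of location:

- $inc(c)$ and $reset(c)$, for $c\in C$, have one outgoing edge, labelled $t$;
- $gate(c)$ has one edge labelled $e$ and at most one labelled $p$;
- the unique location $exit$ has only a self-loop, labelled $t$.

A *path* is a word over $\{t,p,e\}$ that can be read from $\ell_0$. A *plan* is a set $\Pi$ of paths that end at gates.

Given a plan, go through the prefixes of a path in order, starting with zero counters. A prefix ending at $inc(c)$ adds 1 to $c$, and one ending at $reset(c)$ sets $c$ to 0. A prefix in $\Pi$ ending at $gate(c)$ subtracts 1 from $c$, which we call a *payment*. The plan is *feasible* if no counter becomes negative on any path. A path is *blocked* if it has a prefix $ue$ with $u\in\Pi$.

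**Step 2: From gate systems to plants**

Let $\Sigma=\{t,p,e,h,b\}$, $\Sigma_{uo}=\Sigma_{c,a}=\{h\}$, $\Sigma_{s,a}=\{b\}$ and $O=\{\varepsilon\}$. The events $t$ and $b$ are uncontrollable, and $e$ is protected. The event $p$ will be either uncontrollable or protected.

The states are $alarm$, $sink$, the damage state $q_d$, and the pairs $(\ell,r)$ of a location and a *role* $r\in C\cup\{main,probe,new,paid,spent\}$. The initial state is $(\ell_0,main)$, and the only marker state is $(exit,main)$. The transitions are as follows.

1. For each edge $\ell\xrightarrow{\sigma}\ell'$ and each $r\in C\cup\{main,spent\}$, we have $(\ell,r)\xrightarrow{\sigma}(\ell',r)$. As an exception, if $\ell$ is $reset(c)$ and $r=c$, the target is $(\ell',spent)$.
2. If $\ell$ is $inc(c)$, then $(\ell,main)\xrightarrow{h}(\ell,new)\xrightarrow{b}(\ell,c)$.
3. If $\ell$ is $gate(c)$, then $(\ell,c)\xrightarrow{h}(\ell,paid)\xrightarrow{e}q_d$ and $(\ell,spent)\xrightarrow{h}alarm\xrightarrow{t}sink$.
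4. For each edge $\ell\xrightarrow{p}\ell'$, we have $(\ell,paid)\xrightarrow{p}(\ell',spent)$.
5. For each edge $\ell\xrightarrow{p}\ell'$, we have $(\ell,main)\xrightarrow{h}(\ell,probe)\xrightarrow{p}(\ell',main)$ and $(\ell,probe)\xrightarrow{e}sink$.

Case 5 is needed only for maximal permissiveness.

A nonempty prefix-closed set $U$ of paths is *admissible* if it is closed under uncontrollable edges. It defines a supervisor $S_U$. At $u\in U$, this supervisor enables the events $\sigma$ with $u\sigma\in U$. It also enables $h$ if $u$ ends at a gate and $ue\notin U$. It enables no other controllable events.

Without attack, $S_U$ reaches only the roles $main$ and $probe$. So it is safe, and $Obs(S_U)=U$. We write $S^\top$ for $S_U$ when $U$ is the set of all paths.

*Proposition V.1.*

(a) If $A$ is covert against $S^\top$, there is a feasible plan such that, for every admissible $U$, $A$ damages $S_U$ only if $U$ contains a blocked path.

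(b) For every feasible plan $\Pi$, there is an attacker that is covert against all supervisors and damages each $S$ for which $L(S/G)$ contains a blocked path. It can be chosen finite-state if $\Pi$ is a regular language and the counters are bounded along its members.

*Proof:* See Appendix D. ∎

**Step 3: From programs to gate systems**

A *reset program* has instructions $inc(c)$, $dec(c)$ and $reset(c)$ with one successor, choices with two successors, and possibly a final instruction $goal$. In an *execution*, $dec(c)$ requires $c>0$. A *relaxed execution* may also *skip* a decrement, leaving the counters unchanged.

We translate a program into a gate system with one extra counter $x$. Increments and resets are kept.

- $dec(c)$ becomes $gate(c)$, with its $e$-edge to $exit$ and its $p$-edge to the successor.
- A choice becomes the sequence $reset(x)$, $inc(x)$, $gate(x)$, $gate(x)$. A $p$-edge joins the first gate to the second. The $e$-edge of the $i$-th gate leads to the $i$-th successor.
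- $goal$ becomes $inc(x)$ followed by a $gate(x)$ with an $e$-edge to $exit$ and no $p$-edge.

There are two versions. In *version N*, $p$ is uncontrollable, and the second gate of each choice has a $p$-edge back to that choice's $reset(x)$. In *version D*, $p$ is protected and this edge is absent.

Let $\pi$ be a relaxed execution from the first instruction and zero counters that is infinite or ends at $goal$. A path *follows* $\pi$ if it avoids $exit$ and, whenever it leaves a choice, takes the successor chosen by $\pi$. The plan $\Pi_\pi$ consists of the paths that follow $\pi$ and end at

- the gate of a decrement that $\pi$ does not skip,
- the gate of a choice whose successor $\pi$ does not take, or
- the gate of $goal$.

This plan is feasible, because the program counters evolve as in $\pi$ and each pass through a choice makes at most one payment. An unblocked path either follows $\pi$ or enters $exit$ at a skipped decrement. The next result goes in the other direction.

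*Proposition V.2.* Let $\Pi$ be feasible and let $u$ be an unblocked path, with $u=\varepsilon$ in version D. If no unblocked extension of $u$ ends at $exit$, then a chain of unblocked extensions of $u$ traces an execution that is infinite or reaches $goal$. For $u=\varepsilon$, this execution starts at the first instruction with zero counters.

*Proof:* An unblocked extension that ends at the gate of a decrement must lie in $\Pi$, since otherwise $e$ would lead to $exit$. By feasibility, taking $p$ there performs a legal decrement. In a full pass through a choice, $x=1$ before the first gate. So there is no payment at one of the two gates, and we leave by its $e$-edge. ∎

### C. Decidability results

*Theorem V.1.* For damage-reachability, Problem 1 is undecidable for $\mathcal K_{nb}$ and for $\mathcal K_{max}$. This holds with $|\Sigma|=5$, $\Sigma_{uo}=\Sigma_{c,a}=\{h\}$, $\Sigma_{s,a}=\{b\}$ and $O=\{\varepsilon\}$.

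*Proof:* See Appendix E. ∎

*Corollary V.1.* Fix $i,j\ge0$, and consider the instances with $i$ attackable unobservable events and $j$ compromised events. Damage-reachable synthesis against $\mathcal K_{nb}$ is decidable on these instances if and only if $i=0$ or $j=0$. The same holds for $\mathcal K_{max}$.

*Proof:* Theorems IV.1 and IV.2 give decidability. For $i,j\ge1$, add events without transitions to the plant above. Reporting such an event is detected at once, so the proof of Theorem V.1 is unaffected. ∎

A nonblocking supervisor may postpone a task for an arbitrarily long time, and Theorem V.1 uses this. A deadlock, in contrast, is witnessed by finitely many commands.

*Theorem V.2.* On instances in which every protected event is observable and not compromised, damage-reachable synthesis against $\mathcal K_{df}$ is decidable and ACKERMANN-complete. A finite-state solution is computable if a solution exists.

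*Proof:* See Appendix F. ∎

## VI. Conclusions

Knowledge of the supervisor's design requirements can take the place of observations. Any MSO-definable knowledge can be exploited algorithmically if the attack avoids either the unobservable actuators or the sensors. If it uses both, damage-reachable synthesis against nonblocking supervisors is undecidable. For attacks that use both, we have not settled the damage-nonblocking goal, nor the deadlock-free case with unobservable or compromised protected events.

## Appendix A. Proof of Proposition IV.1

The initial states of $H$ are the tuples $(q_0,on,Y,\theta)$ in which $\theta$ is initial in $T$ and $Y$ is the unobservable reach of $q_0$ under $\gamma(\theta)$.

From $(q,m,Y,\theta)$, the automaton follows the rules of Section III-C with command $\gamma(\theta)$. A move that keeps the report keeps $Y$ and $\theta$. For a move that appends $\rho$, the automaton guesses a transition of $T$ from $\theta$ and passes to its $\rho$-component $\theta'$. The new estimate is the unobservable reach of $\xi(Y,\rho)$ under $\gamma(\theta')$ if $\rho\in\gamma(\theta)$, and is empty otherwise. If it is empty, the new state is $(q',detected)$, where $q'$ is the new plant state.

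A run under $S\in\mathcal K$, together with an accepting computation of $T$ on $S$, gives a path of $H$ to a state that represents its final situation.

Conversely, a path of $H$ on $s$ with report $w$ fixes transitions of $T$ along the branch to $w$, and a state $\theta$ at $w$. Attach any $S'\in L_\theta$ at $w$. At every child that leaves the branch, attach a tree accepted from the state assigned to that child. The resulting tree is in $\mathcal K$, because parity acceptance ignores finite prefixes. A run depends only on the commands at prefixes of its report. So $s$ is a run under this tree, and it ends in the represented situation. ∎

## Appendix B. Proof of Theorem IV.1

The attacker $A_B$ is finite-state. So, for a state $(q,m,Y,\theta)$ of $H$, the trees $S'\in L_\theta$ from whose situation $A_B$ allows no damage form a regular set. By Fact 1, the tests in steps 2(b) and 3 are decidable. The procedure terminates because $B$ only grows. By induction, every state in $B$ has nonempty knowledge.

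Call $y$ *possible for $A$* if $K(y)\ne\emptyset$ and $A$ enables each letter of $y$ that lies in $\Delta_c$ at the preceding prefix. Since $\Delta_c\subseteq\Delta$, the attacker then allows *every* run with history $y$.

Let $A$ be successful. We show that, throughout the procedure, no history possible for $A$ leads into $B$. After step 1 this follows from covertness. Suppose that $k$ is about to be added and that a possible history $y$ leads to $k$.

In case (a), $ya$ is possible and leads into $B$, a contradiction.

In case (b), take a run with history $y$, under some $S\in\mathcal K$, that ends in the offending situation. $A$ allows this run, and hence also an extension of it to $Q_d$. All histories along the extension are possible for $A$, so they avoid $B$. Therefore $A_B$ allows the extension, contradicting (b).

It follows that the initial state stays outside $B$, and that the final $A_B$ allows every run that $A$ allows under a member of $\mathcal K$. In particular, step 3 does not answer "no".

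Conversely, suppose that $A_B$ is returned. Its possible histories avoid $B$, by the definition of $A_B$ for letters in $\Delta_c$ and by (a) for the other letters. So $A_B$ is covert. It is damage-reachable by step 3. It is damage-nonblocking, if that is the goal, because (b) no longer applies. By the previous paragraph it is supremal. ∎

## Appendix C. Proof of Theorem IV.3

**Upper bound.** All unobservable events are uncontrollable. So for $w\in Obs(S)$, the estimate is a set $Y(w)$ that does not depend on $S$. Let $o(w)$ be the state of $M_o$ after $w$, or $\bot$ if $w\notin O$. Let $\mathcal K(Y,o)$ be the set of supervisors that are safe and nonblocking from every state of $Y$ and that enable, letter by letter, all words readable from $o$.

If $S\in\mathcal K_{nb}$ and $w\in Obs(S)$, then $S_w\in\mathcal K(Y(w),o(w))$. Moreover, replacing $S_w$ by any member of this set gives a member of $\mathcal K_{nb}$. Safety and consistency are clear. For nonblockingness, consider a string whose projection does not have $w$ as a prefix, and follow its old extension to $Q_m$. If that extension reaches projection $w$, continue from there under the new subtree.

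A run with report $w$ constrains $S_w$ in at most one way. If a protected compromised event $\tau$ has occurred since the report last grew, then $\tau\in S(w)$. There is at most one such $\tau$, because the mode stays $edit$ or $off$ after it. Also, the set $X$ of plant states that can follow a history $y$ is the same for all supervisors under which $y$ occurs. Hence the undetected part of $K(y)$ is either empty or equal to
$$\{(q,m,Y,S')\mid q\in X,\ S'\in\mathcal K(Y,o),\ \tau\in S'(\varepsilon)\},$$
where $Y=Y(w)$, $o=o(w)$, and the last condition is dropped if there is no $\tau$. The detected part is either empty or $X\times\{detected\}$.

The tuples $(X,m,Y,o,\tau)$, with two flags that record which parts are nonempty, thus form a knowledge automaton of exponential size. Its transitions are computed from the sets of root labels of the classes $\mathcal K(Y,o)$.

An alternating Büchi automaton with polynomially many states accepts $\mathcal K(Y,o)$. It follows $M_o$ and all plant strings universally, and from each plant state it guesses a route to $Q_m$. Root labels can therefore be found in exponential time, by Fact 2.

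That $A_B$ allows no damage is checked by a universal automaton with exponentially many states. Each state consists of a plant state, a mode, an estimate and a state of $A_B$. Moves that keep the report are precomputed for each command. By Fact 2, each of the exponentially many tests of Procedure 1 takes doubly exponential time.

**Lower bound.** Alternating exponential space equals 2EXPTIME [18]. Take an alternating machine that uses $2^n$ cells on the given input. Assume that all its computations halt and that every nonhalting configuration has two moves. The new content of a tape position is determined by the move and by the old *window* of three positions around it.

We encode computations as follows.

- A *cell* is an $n$-bit address, least significant bit first, followed by a window.
- A *block* is a sequence of cells that starts with address $0$ and ends at the first address $2^n-1$. Its adjacent windows overlap properly, its outermost entries are end markers, and exactly one position holds the head.
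- A *well-formed word* is a sequence of blocks. The first holds the initial state and the input, followed by blanks. The last is accepting and is the only halting one. Each other block is followed by a move letter $\exists_1,\exists_2,\forall_1$ or $\forall_2$ that matches the type of its state. A tick $t$ is inserted at the start and after every letter.

A trim deterministic automaton $F$ of polynomial size accepts the well-formed words. We may assume that its initial state $f_0$ has no incoming transition.

A *fault* is one of the following:

(i) an address bit whose counterpart in the next cell of the block is not the one required by incrementing the address;

(ii) two cells with equal addresses in consecutive blocks, where the middle of the second window is not the one determined by the first window and the move.

A well-formed word without faults encodes a computation path.

A *certificate* is a prefix of a well-formed word that ends in $t$ and contains a fault, with a letter $b$ inserted directly after the bit in (i), or after both windows in (ii). There are complete deterministic automata $D_1,\dots,D_n$ of polynomial size such that a prefix with inserted $b$'s is a certificate exactly when all of them accept it. The automaton $D_i$ checks everything except the equality of addresses in (ii), of which it checks only bit $i$.

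The plant consists of $F$, the products $F\times D_i$, and states $q_1$, $sink$ and $q_d$. It starts at $f_0$. Only the accepting states of $F$ itself are marked, and only $q_d$ is a damage state. We add these transitions:

- $f_0\xrightarrow{b}q_1$, and $q_1\xrightarrow{u_i}$ the initial state of $F\times D_i$;
- in $F\times D_i$, the event $b$ is possible wherever $t$ is, and it moves only $D_i$;
- in $F\times D_i$, an event $z$ leads to $q_d$ if $D_i$ is in an accepting state, and to $sink$ otherwise.

Only the $u_i$ are unobservable. The uncontrollable events are the $u_i$, $t$, $\forall_1$ and $\forall_2$. Let $\Sigma_{c,a}=\{b,z\}$, $\Sigma_{s,a}=\{b\}$ and $O=\{\varepsilon\}$.

Every $S\in\mathcal K_{nb}$ disables $b$ initially, so a report containing $b$ or $z$ is always detected. The supervisor $S^F$ that disables only $b$ belongs to $\mathcal K_{nb}$. We claim that a successful attacker exists if and only if, for every $S\in\mathcal K_{nb}$, some word of $Obs(S)$ has a fault.

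For sufficiency, let the attacker enable and delete every $b$, and always enable $stop$. Let it enable $z$ exactly when the observed plant events after the first $b$ form a certificate. Every reported letter other than $z$ is enabled by $S$ and possible in $F$, and $z$ leads only to $q_d$. So the attacker is covert. A faulty word of $Obs(S)$ gives a damaging run, because the uncontrollable tick after each deletion brings a new command.

For necessity, let a successful $A$ damage $S$. The damaging run enters some $F\times D_i$, deletes every $b$, and ends with $z$. Replacing $u_i$ by $u_j$ gives a run under $S^F$ with the same history, and $A$ allows it. Its last event is detected, so by covertness it ends in $q_d$. Thus every $D_j$ accepts, and $Obs(S)$ contains a faulty word.

If the machine accepts, the supervisor that writes correct configurations and winning existential moves is in $\mathcal K_{nb}$ and permits no fault. Conversely, suppose that $S\in\mathcal K_{nb}$ permits no fault. Each of its strings extends to the code of an accepting computation path. After a universal block, both move letters are possible in $F$ and uncontrollable. Since all computations halt, these paths form an accepting computation tree.

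A successful attacker therefore exists exactly when the machine rejects, and 2EXPTIME is closed under complement. ∎

## Appendix D. Proof of Proposition V.1

**(a)** A *token* is a path $v$ that ends at an increment. For a path $u$ that properly extends $v$, let $s(v,u)$ be the following run under $S^\top$. It executes $v$, then $h$ and $b$, deletes $b$, and executes the rest of $u$, ending each round with $stop$. This is a run, because the edge after $v$ is the uncontrollable $t$.

Say that $v$ *pays at $u$* if $s(v,u)h$ is a run that $A$ allows and that ends in role $paid$. In that case $v$ ends at $inc(c)$ and $u$ ends at $gate(c)$ for the same $c$, with no $reset(c)$ between them.

A token $v$ cannot pay both at $u$ and at some $u'\ge up$. Suppose it did, and insert $h$ after $s(v,u)$ in $s(v,u')$. The new run has the same history, and $A$ allows it. It ends at a gate in role $spent$, at a history where $A$ enables $h$. The events $h$ and $t$ then lead to $sink$ with report $u't$. Gates have no $t$-edge, so this configuration is exposed, contradicting covertness.

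Let $\Pi$ consist of the paths $u$ at which some token pays and which have no prefix $u'e$ such that a token pays at $u'$. If $u$ and a proper extension $u''$ both lie in $\Pi$, then $up\le u''$, so different tokens pay at them. Along any path, the payments from $c$ since the last $reset(c)$ are therefore matched to distinct earlier increments of $c$ since that reset. Hence $\Pi$ is feasible.

Suppose that $A$ damages $S_U$, and cut the damaging run at its entry into $q_d$. It contains exactly one $b$. This $b$ is deleted, since any report of it would be detected and end the run. Erasing the occurrences of $h$ that lead to role $probe$ leaves an allowed run $s(v,u)he$. Here $ue\in U$, because $u\in Obs(S_U)$ and $e$ is protected. So some token pays at $u$. The shortest prefix $u'e$ of $ue$ such that a token pays at $u'$ has $u'\in\Pi$. Thus $ue$ is blocked.

**(b)** Along each path, keep each counter as a queue of tokens. An increment appends its token, a reset empties the queue, and a payment removes the oldest token. Feasibility ensures that there is one.

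The attacker always enables $stop$ and never enables $b^\#$. Until it sees $b$, it enables $h$ exactly when the report ends at an increment. After seeing $b$ at report $v$, it enables $h$ exactly at the reports whose payment removes $v$.

A token is removed at most once along a path. So $h$ is never enabled in role $spent$, and $alarm$ is not reached. Every report is therefore a path whose letters the supervisor has enabled. Such a path belongs to $L(S/G)$, through the role $main$, so no detection occurs.

Let $ue\in L(S/G)$ with $u\in\Pi$, and let $v$ be the token removed at $u$. Then $s(v,u)he$ is an allowed run under $S$, and it reaches $q_d$.

Under the additional hypotheses, the attacker stores the location, a state of an automaton for $\Pi$, the counter values, and the counter and queue position of its own token. It disables $h$ for good once the report is not a prefix of a member of $\Pi$. This requires finite memory. ∎

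## Appendix E. Proof of Theorem V.1

Halting of a deterministic two-counter machine $M$ from zero counters is undecidable [19]. We may assume that $M$ empties its counters $c_1,c_2$ before halting. We build a reset program without $goal$, using two more counters $f$ and $g$.

- An increment of $c_i$ becomes $dec(f);inc(c_i)$.
- A test of $c_i$ becomes a choice. Its nonzero branch is $dec(c_i);inc(g)$, and its zero branch is $reset(c_i);dec(f);inc(g)$.
- The halt instruction becomes a choice. One branch executes $dec(g);inc(f)$ and returns to this choice. The other executes $reset(c_1);reset(c_2)$ and restarts $M$.

Take the plant of version N. Every location has a route to a decrement, and hence to $exit$.

*Claim.* If $U$ is admissible and each of its paths extends in $U$ to $exit$, then $S_U\in\mathcal K_{max}$.

The supervisor is safe. It is nonblocking, because $p$ returns from role $probe$ to role $main$. Suppose that $L(S_U/G)\subsetneq L(S'/G)$. Then at some $u\in U$, the supervisor $S'$ lets an event occur that $S_U$ disables. If $u$ ends at an increment, this event is $h$. It leads to role $new$, from which the marker state is unreachable. Otherwise $u$ ends at a gate, where exactly one of $ue$ and $uh$ is in $L(S_U/G)$. Then $S'$ enables both $e$ and $h$ at $u$, and $uhe$ reaches $sink$. In either case $S'$ is blocking, which proves the claim.

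In particular, $S^\top\in\mathcal K_{max}\subseteq\mathcal K_{nb}$.

*Suppose that $M$ halts.* Simulate it faithfully, skipping every $dec(f)$, and let $n$ be the number of skips. At the halt instruction we have $g=n$, and all other counters are zero. Move $g$ to $f$ and restart. From then on, the simulation and the transfer can be repeated forever without skipping.

This relaxed execution $\pi$ is ultimately periodic, has bounded counters, and has finitely many skips. Proposition V.1(b), applied to $\Pi_\pi$, gives a finite-state covert attacker.

Let $S\in\mathcal K_{nb}$, and suppose that no path in $L(S/G)$ is blocked. Among the paths in $L(S/G)$ that follow $\pi$, choose a path $u$ that has passed the most skipped decrements. By nonblockingness, $u$ extends in $L(S/G)$ to the marker state. The extension uses only the roles $main$ and $probe$, so erasing $h$ turns it into a path in $L(S/G)$.

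Being unblocked, this path has a prefix $u'e$, where $u'\ge u$ follows $\pi$ and ends at a skipped decrement. Since $p$ is uncontrollable, $u'p\in L(S/G)$, which contradicts the choice of $u$. Hence the attacker damages every member of $\mathcal K_{nb}$.

*Suppose that $M$ does not halt.* Then the program has no infinite execution, from any instruction and any counter values. To see this, consider one, and examine the counters between the instruction sequences listed above.

The sum $c_1+c_2+f+g$ never increases, so it is eventually constant. From then on, resets affect only empty counters, and all tests are faithful. Each simulated instruction decreases $2f+c_1+c_2$, and each transfer step decreases $g$. So the execution restarts $M$ infinitely often. Between two late restarts it simulates a halting computation from zero counters, a contradiction.

Now let $A$ be covert against $S^\top$, and take its plan from Proposition V.1(a). The set $U$ of unblocked paths is admissible. By Proposition V.2, each of its paths extends in $U$ to $exit$. So $S_U\in\mathcal K_{max}$, and $A$ does not damage $S_U$.

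For both priors, a successful attacker thus exists exactly when $M$ halts. ∎

## Appendix F. Proof of Theorem V.2

**Lower bound.** It is ACKERMANN-hard to decide whether a reset program can reach $goal$ from zero counters. This is control-state coverability for reset nets [20], [17]. Take the plant of version D. Its protected events $e$ and $p$ are observable and uncompromised, and $S^\top\in\mathcal K_{df}$.

Suppose that an execution $\pi$ reaches $goal$. Then only finitely many paths are unblocked for $\Pi_\pi$. If $S$ is deadlock-free, every path $u\in L(S/G)$ extends to a longer path in $L(S/G)$. Indeed, if $S$ disabled all edges of a gate, then $u$ or $uh$ would be a deadlock. So $L(S/G)$ contains a blocked path, and Proposition V.1(b) gives a successful attacker.

Suppose that no execution reaches $goal$, and let $A$ be covert against $S^\top$. Propositions V.1(a) and V.2, together with the loop at $exit$, give an infinite path with no blocked prefix. Its prefixes form an admissible set $U$. The supervisor $S_U$ is safe and deadlock-free, and $A$ does not damage it.

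**Upper bound.** The prior $\mathcal K_{df}$ has a tree automaton $T$ of exponential size. It tracks the estimate, the command and the state of $M_o$. It rejects if the estimate contains a damage state or a state with no enabled transition, or is empty on a word of $O$. Let $H$ be the automaton of Proposition IV.1.

*1) Covertness.* A *type* is a set of states of $H$, and $k_0$ is the set of initial states. For a type $k$, a decision $d\subseteq\Delta_c$ and $a\in\Delta$, let $\delta(k,d,a)$ be the set reached from $k$ by unobservable moves followed by $a$, using no move in $\Delta_c-d$. An attacker assigns a type to each word of $\Delta^*$ by $k_\varepsilon=k_0$ and $k_{ya}=\delta(k_y,A(y),a)$.

Let $V$ be the largest set of types without exposed states such that each $k\in V$ has a decision $d$ with $\delta(k,d,a)\in V$ for all $a$. Call such a decision *safe at $k$*. An attacker is covert against $\mathcal K_{df}$ exactly when $k_0\in V$ and all its decisions are safe. If $k_0\notin V$, we answer "no".

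*2) Damage.* Call $(k,d)$ *damaging* if $Q_d$ is reached from $k$ by zero or more unobservable moves that $d$ allows. Let
$$W(A)=\{rep(y)\mid (k_y,A(y))\text{ is damaging}\}.$$
Say that $S$ *admits* $w$ if it enables each protected letter of $w$ at the preceding prefix.

An attacker $A$ that is covert against $\mathcal K_{df}$ damages $S\in\mathcal K_{df}$ exactly when $S$ admits a word of $W(A)$. Necessity holds because protected letters cannot be forged. For sufficiency, take an allowed damaging run with that report under some member of $\mathcal K_{df}$, and replay it under $S$. Each of its protected events appears in the report when it occurs, so $S$ enables it. The other moves do not depend on commands. The replay can thus be interrupted only by detection, and by covertness the plant is then already in $Q_d$.

For a set $Z$ of states of $T$, say that $W$ *covers* $Z$ if every tree in $\bigcup_{\theta\in Z}L_\theta$ admits a word of $W$. Let $Z_0$ be the set of initial states. We need a covert $A$ such that $W(A)$ covers $Z_0$.

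The set $\mathcal K_{df}$ is compact in the product topology, since non-membership is witnessed by finitely many commands. Admitting a word is an open condition. So if $W(A)$ covers $Z_0$, some finite subset of it does.

A family $(Z_\rho)_{\rho\in\Sigma_o}$ *splits* $Z$ if, for every $\theta\in Z$ and every transition $(\theta_\rho)_\rho$ of $T$ from $\theta$, some observable $\rho\in\gamma(\theta)\cup\Sigma_{c,a}$ has $\theta_\rho\in Z_\rho$. For $\varepsilon\notin W$ we have:

$(*)$ $W$ covers $Z$ if and only if some family splits $Z$ and each $\rho^{-1}W$ covers $Z_\rho$.

Sufficiency is immediate. For necessity, let $Z_\rho$ consist of all states covered by $\rho^{-1}W$. Suppose that a transition from $\theta\in Z$ violates the splitting condition. For each observable $\rho\in\gamma(\theta)\cup\Sigma_{c,a}$, choose a tree in $L_{\theta_\rho}$ that admits no word of $\rho^{-1}W$. For the other $\rho$, choose any tree in $L_{\theta_\rho}$. Together they form a tree in $L_\theta$ that admits no word of $W$, a contradiction.

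*3) Counting histories.* A *partial attacker from $k\in V$* assigns safe decisions to a finite, possibly empty, prefix-closed subset of $\Delta^*$, with types computed from $k$. One from $k_0$ extends to a finite-state covert attacker, by using one fixed safe decision per type elsewhere.

An *item* is a pair $(k,\rho)\in V\times(\Sigma_o\cup\{\varepsilon\})$. Given a finite multiset of items, choose a partial attacker from $k$ independently for each occurrence of each item $(k,\rho)$. The *yield* is the set of all words $\rho\cdot rep(y)$ such that the corresponding partial attacker makes a damaging decision at $y$.

Let $I_Z$ be the set of multisets that have a yield covering $Z$. It is upward closed. By parts 1 and 2, a successful attacker exists exactly when $\{(k_0,\varepsilon)\}\in I_{Z_0}$.

We claim that $(I_Z)_Z$ is the least family of upward closed sets that satisfies these rules.

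- (R1) The empty multiset is in $I_\emptyset$.
- (R2) If $(k,d)$ is damaging for some safe $d$, then $\{(k,\varepsilon)\}\in I_Z$.
- (R3) If $d$ is safe at $k$ and $\mu+\sum_{a\in\Delta}\{(\delta(k,d,a),rep(a))\}\in I_Z$, then $\mu+\{(k,\varepsilon)\}\in I_Z$.
- (R4) Let $(Z_\rho)$ split $Z$, and let each $\mu_\rho\in I_{Z_\rho}$ contain only items of the form $(k,\varepsilon)$. Replace $\varepsilon$ by $\rho$ in each $\mu_\rho$. Then the sum of the resulting multisets is in $I_Z$.

The rules are sound by the definitions and $(*)$. For completeness, use induction on the total number of decisions in the partial attackers that witness $\mu\in I_Z$. Discard the items whose partial attacker is empty. There are three cases.

- No item remains. Then the yield is empty, so $Z=\emptyset$ and (R1) applies.
- An item $(k,\varepsilon)$ remains, with first decision $d$. If $(k,d)$ is damaging, (R2) applies. Otherwise replace the item by its successors, as in (R3). This keeps the yield and removes one decision.
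- Items remain, but none has the form $(k,\varepsilon)$. Then $\varepsilon$ is not in the yield. By $(*)$ and (R4), it suffices to treat each group of items with the same $\rho$, after changing $\rho$ to $\varepsilon$. Each group has no more decisions than before and falls under one of the first two cases.

*4) Saturation.* Maintain a finite basis for each $I_Z$, initially empty. Apply the rules to basis elements, and add a resulting multiset whenever it is not above a current basis element for the same $Z$. For (R3) and a basis element $\nu$, the result is obtained by subtracting the successor items from $\nu$, truncating at zero, and adding $(k,\varepsilon)$. When nothing can be added, the upward closures satisfy all the rules, so they equal the sets $I_Z$.

The $j$-th multiset added has at most $(|\Sigma_o|+2)^j$ items. Append to each multiset a unit vector that encodes its $Z$. No vector in the resulting sequence is above an earlier one, and the dimension is elementary in the input size. By Fact 3, the algorithm terminates within an ACKERMANN bound. A derivation of $\{(k_0,\varepsilon)\}\in I_{Z_0}$ gives a partial attacker, and hence a finite-state solution. ∎
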